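# Perfect-Preview LPV Guarantees for Incrementally Embedded Nonlinear Systems from Polynomially Many Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for *linear parameter-varying* (LPV) predictive control often assume that the future scheduling is known. For a nonlinear plant, the scheduling depends on the plan and is sought by an iteration that need not converge. We remove the assumption for plants whose *increments* are embedded in an affine LPV model with a compact convex scheduling set. We assume state measurements, an exact one-step predictor, and convex constraints that leave a margin around the reference. The LPV model must be uniformly stabilizable, with a known constant, but only by a controller that sees the entire future scheduling. We construct a receding-horizon controller that satisfies the constraints and tracks the reference exponentially. Its domain and cost approach the worst-case domain and cost under perfect preview, and without constraints the result is global. The number of convex programs per sample is polynomial in the model constants, the cost level and the inverse accuracy. For the usual embedding, anchored at the origin with a continuous scheduling map, equally good inputs exist. However, computing inputs that merely reduce the norm of the state is then PPAD-hard.

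## I. Introduction

Predictive control of a nonlinear plant requires solving a nonconvex problem at every sample. The *linear parameter-varying* (LPV) approach replaces the plant by a linear model whose coefficients depend on a *scheduling signal* $p$. Once the future of $p$ is fixed, planning is a *quadratic program* (QP).

Verhoek, Berberich, Haesaert, Tóth and Abbas [1] constructed such QPs directly from data. Their stability analysis of the resulting *data-driven predictive control* (DPC) schemes assumes that the future scheduling is known [1, Assumption 1]. So does the extension to noisy data in [2]. For a nonlinear plant, however, $p$ is a function of the trajectory being planned. Following [3], the approach in [1] therefore alternates between solving the QP and updating $p$. This iteration has local convergence guarantees [4] and is related to sequential quadratic programming through the choice of anchor points [5]. Early termination preserves stability when the accepted plan is feasible and improves on the shifted one [6]. Reference tracking for nonlinear plants with global stability and performance guarantees is left open in [1].

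Other approaches need different assumptions. Stability theory without terminal ingredients uses global minimizers [7]. Suboptimal predictive control starts from a feasible plan [8], and real-time iterations start near a solution [9]. Stationary points are stabilizing for feedback linearizable plants with suitable costs [10]. Robust and tube-based LPV schemes [11], [12], and data-driven designs based on increments [13], rely on a *causal* controller for the LPV model. Such a controller can fail to exist even when one step of preview gives dead-beat control.

We ask whether a guarantee obtained under perfect preview can be realized on the nonlinear plant by convex programming. The answer depends on how the plant is embedded. Our contributions are:

- **C1:** For incremental embeddings with convex constraints, a planning method that needs no initial guess and no derivatives. If the LPV problem is feasible with bounded cost for every scheduling sequence, then $K$ convex programs give a plan that satisfies the constraints, nearly meets that cost bound, and violates the nonlinear dynamics by $O(K^{-1/2})$ (Theorem 1).
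- **C2:** Under stabilizability with preview and a constraint margin, a receding-horizon scheme with recursive feasibility, exponential tracking and an explicit polynomial bound on the work per sample (Theorem 2). Its cost approaches a benchmark that cannot be improved over the class of embedded time-varying plants (Proposition 1).
- **C3:** For embeddings anchored at the origin, an exponential lower bound on the evaluations needed by deterministic controllers, and PPAD-hardness (Theorem 3).

The method behind C1 is Blackwell's approachability argument [14], in the form with a cost known as drift-plus-penalty [15]. We apply it to the increments of a nonlinear trajectory, with the plant as the opponent. Related nonconstructive results are multidirectional mean value inequalities [16] and nonsmooth inverse function theorems [17]. Comparing a new plan with the shifted one, as we do in C2, is due to [8].

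Section II states the problem and Section III gives the predictors. Sections IV, V and VI contain C1, C2 and C3. Examples and conclusions follow in Sections VII and VIII.

*Notation.* The Euclidean norm and its induced norm are $\|\cdot\|$, and $\|x\|_P^2=x^\top Px$. Finite sequences are identified with stacked vectors. The map $\operatorname{clip}$ projects each coordinate onto $[0,1]$.

## II. Problem statement

### A. System definition

Consider a plant with measured state,

$$
x_{k+1}=f_k(v_k),\qquad v_k=(x_k,u_k)\in\mathbb V_k,\qquad f_k(0)=0. \tag{1}
$$

Each $\mathbb V_k\subseteq\mathbb R^{n_x+n_u}$ is closed and convex and contains the ball of radius $\rho>0$ around the origin. The unconstrained case is denoted by $\rho=\infty$; upper bounds involving $\rho$ are then void. The stage cost is $\|v_k\|^2$. Any cost $x^\top Qx+u^\top Ru$ with $Q,R\succ0$ takes this form after a change of coordinates.

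The time dependence covers tracking. If $v^{\rm r}$ is a trajectory of $x^+=f(v)$, the tracking error obeys (1) with $f_k(v)=f(v^{\rm r}_k+v)-f(v^{\rm r}_k)$ and shifted constraint sets. The reference is assumed known over the prediction horizon.

The LPV model is

$$
x_{k+1}=M(p_k)v_k,\qquad M(p)=[\,A(p)\ \ B(p)\,],\qquad p_k\in\mathbb P, \tag{2}
$$

where $M$ is affine and $\mathbb P$ is compact and convex. Put $L=\max_{p\in\mathbb P}\|M(p)\|$ and $G=1+L$.

**Condition 1 (Incremental embedding).** For all $k$ and all $v,v'\in\mathbb V_k$, there is a $p\in\mathbb P$ with

$$
f_k(v')-f_k(v)=M(p)(v'-v).
$$

By integration along a segment, this holds if $f_k$ is continuously differentiable with Jacobian in $M(\mathbb P)$ on $\mathbb V_k$. It also allows saturations and dead zones, and it is preserved by a change of reference. The embedding in [1] is instead *anchored at the origin*:

$$
f_k(v)=M(\psi_k(v))\,v,\qquad \psi_k:\mathbb V_k\to\mathbb P. \tag{3}
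$$

For a given plant, Condition 1 generally requires a larger set $M(\mathbb P)$ than (3).

**Condition 2 (Stabilizability with preview).** A constant $c\ge1$ is known with the following property. For every $x$ and every infinite sequence $p$ in $\mathbb P$, some unconstrained trajectory of (2) from $x$ satisfies $\sum_{i\ge0}\|v_i\|^2\le c\|x\|^2$.

The inputs here may depend on the whole sequence $p$. Quadratic stabilizability as in [1, Condition 3] implies Condition 2, with $c$ the largest eigenvalue of the terminal weight. A finite $c$ also exists, by compactness, if (2) is controllable in a fixed number of steps along every scheduling sequence.

### B. Problem formulation

Define the *perfect-preview value*

$$
V_k(x)=\sup_{p_0,p_1,\ldots\in\mathbb P}\ \min\Big\{\sum_{i\ge0}\|v_i\|^2\ :\ x_0=x,\ x_{i+1}=M(p_i)v_i,\ v_i\in\mathbb V_{k+i}\Big\}, \tag{4}
$$

with $\min\emptyset=\infty$. A finite minimum is attained, since it is a projection onto a closed convex subset of $\ell_2$. The function $V_k$ is convex, and Condition 2 gives

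$$
V_k(x)\le c\|x\|^2\qquad\text{whenever } c\|x\|^2\le\rho^2. \tag{5}
$$

No controller for (2), whatever its preview, has a smaller worst-case cost than $V_0$. This includes the schemes of [1] applied to the same model and cost.

**Problem 1.** Control (1), using a bounded number of convex programs per sample, so that the constraints hold, the state converges exponentially, and the total cost is at most approximately $V_0(x_0)$.

## III. Data-driven representations and predictors

The controller needs the model (2) and evaluations of $f_k$. Both can be obtained from noise-free data.

Suppose $f(v)=\Theta\varphi(v)$, with $\Theta$ unknown and $\varphi$ known. Suppose also that the increments of $\varphi$ on the constraint set have the form $\Gamma(p)(v'-v)$, with $p\in\mathbb P$ and $\Gamma$ affine and known. Collect recorded values $\varphi(\breve v_t)$ and successor states $\breve x_{t+1}$ as the columns of $\Phi$ and $X_+$. If $\Phi$ has full row rank, then $X_+=\Theta\Phi$ gives

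$$
f(v)=X_+\Phi^\dagger\varphi(v),\qquad M(p)=X_+\Phi^\dagger\Gamma(p).
$$

For $\varphi(v)=(v,\psi(v)\otimes v)$, the first formula is the one-step predictor of [1]. The data play no further role, so all results also apply to known models.

Fix a time $k$ and a horizon $N$. A *plan* is any sequence $z=(v_0,\dots,v_N)$, whether or not it is a trajectory. Write $\mathcal V=\mathbb V_k\times\cdots\times\mathbb V_{k+N}$. The nonlinear and LPV *defects* of a plan are

$$
F(z)=\big(x_{i+1}-f_{k+i}(v_i)\big)_{i=0}^{N-1},\qquad
E(p)z=\big(x_{i+1}-M(p_i)v_i\big)_{i=0}^{N-1}.
$$

We have $F(0)=0$. The matrix $E(p)$ is affine in $p\in\mathbb P^N$ and satisfies $\|E(p)\|\le G$. Applying Condition 1 at each stage gives

$$
\forall z,z'\in\mathcal V\quad\exists p\in\mathbb P^N:\qquad F(z')-F(z)=E(p)(z'-z). \tag{6}
$$

## IV. Planning without the future scheduling

### A. Averaging scheme

We build the plan from $K$ small increments. Each increment has its own scheduling sequence in (6), which depends on the increment and is never computed. We only require that the error of the new increment is controlled in the direction of the error accumulated so far. This is a scalar requirement. By the minimax theorem, meeting it does not require knowing the scheduling first.

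**Algorithm 1:** $\operatorname{Avg}(s,b,Z,\delta,K)$

The inputs are an anchor plan $s$, a desired change $b$ of the defect, a nonempty closed convex set $Z$ of plans, a tolerance $\delta>0$ and an integer $K\ge1$.

1. Set $s^0=s$, $\lambda^0=0$ and $\eta=\delta/((2+\delta)G^2)$.
2. For $j=0,\dots,K-1$, compute

$$
z^j=\arg\min_{z\in Z}\Big\{\|z\|^2+\max_{p\in\mathbb P^N}(\lambda^j)^\top\big(E(p)z-b\big)\Big\}, \tag{7}
$$

$$
s^{j+1}=s^j+\tfrac1K z^j,\qquad g^j=K\big(F(s^{j+1})-F(s^j)\big)-b,\qquad \lambda^{j+1}=\lambda^j+\eta g^j.
$$

3. Return $h=\frac1K\sum_{j=0}^{K-1}z^j$.

Problem (7) is strongly convex. In all our uses $Z=Z_0\times\cdots\times Z_N$, so (7) splits into the $N+1$ independent problems

$$
\min_{v=(x,u)\in Z_i}\ \|v\|^2+\lambda_{i-1}^\top x+\max_{p\in\mathbb P}\big(-\lambda_i^\top M(p)v\big),\qquad \lambda_{-1}=\lambda_N=0.
$$

For polyhedral $Z_i$ and polytopic $\mathbb P$, these are QPs. The maximum takes one inequality per vertex of $\mathbb P$, or two per coordinate if $\mathbb P$ is a box. No scheduling sequences are enumerated.

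### B. Convergence and cost

**Theorem 1.** *Let Condition 1 hold, and let $s\in\mathcal V$ and $s+Z\subseteq\mathcal V$. Suppose that, for some $W<\infty$,*

$$
\forall p\in\mathbb P^N\quad\exists z\in Z:\qquad E(p)z=b,\qquad \|z\|^2\le W. \tag{8}
$$

*Then Algorithm 1 returns an $h\in Z$ with*

$$
\|h\|^2+\frac{\delta K}{4G^2}\,\big\|F(s+h)-F(s)-b\big\|^2\le(1+\delta)W. \tag{9}
$$

*Proof.* Convexity gives $h\in Z$. Each $s^j$ lies on a segment between $s$ and a point of $s+Z$, so $s^j\in\mathcal V$. By (6), there are $q^j\in\mathbb P^N$ with

$$
g^j=E(q^j)z^j-b. \tag{10}
$$

The function $\|z\|^2+(\lambda^j)^\top(E(p)z-b)$ is continuous, convex in $z$ and affine in $p$, and $\mathbb P^N$ is compact and convex. Sion's minimax theorem [18] therefore allows the minimum and maximum in (7) to be interchanged. For each fixed $p$, the minimum over $z$ is at most $W$ by (8). Hence the optimal value of (7) is at most $W$, and (10) yields

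$$
\|z^j\|^2+(\lambda^j)^\top g^j\le W. \tag{11}
$$

From (8) we also have $\|b\|\le G\sqrt W$. Thus $\|g^j\|^2\le2G^2(\|z^j\|^2+W)$. With $\beta=\eta G^2=\delta/(2+\delta)$, inequality (11) gives

$$
\frac{\|\lambda^{j+1}\|^2-\|\lambda^j\|^2}{2\eta}
=(\lambda^j)^\top g^j+\frac\eta2\|g^j\|^2
\le(1+\beta)W-(1-\beta)\|z^j\|^2 .
$$

Sum over $j$. The updates telescope to $\lambda^K=\eta K\,(F(s+h)-F(s)-b)$, and $\sum_j\|z^j\|^2\ge K\|h\|^2$. Dividing by $K$, we obtain

$$
(1-\beta)\|h\|^2+\frac{\beta K}{2G^2}\|F(s+h)-F(s)-b\|^2\le(1+\beta)W.
$$

Since $\beta/(1-\beta)=\delta/2$ and $(1+\beta)/(1-\beta)=1+\delta$, this is (9). ∎

To obtain C1, take $s=0$ and $b=0$. Let $Z$ impose $x_0=x$, the constraints, and any closed convex terminal constraint. Then (8) says that the LPV problem with known scheduling always has value at most $W$. The algorithm does not need to know $W$, and Condition 2 is not used.

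**Remark 1.** Suppose the Jacobians of the $f_k$ lie in $M(\mathbb P)$ and are $H$-Lipschitz. For $s=0$ and $b=0$, one may instead take $z^j$ to be the ordinary LPV-optimal plan for the Jacobians at $s^j$. Taylor's formula gives $\|F(s^{j+1})-F(s^j)\|\le HW/(2K^2)$. Hence $h\in Z$, $\|h\|^2\le W$ and $\|F(h)\|\le HW/(2K)$. This is an Euler scheme for a continuation method, cf. [19]. Its bound on the relative defect grows with the size of the state. Estimate (9) is independent of scale, which allows global stability with a fixed amount of computation.

## V. Predictive control of the nonlinear system

### A. Receding-horizon scheme

Choose an accuracy $\varepsilon\in(0,1]$ and a cost level $\Lambda\ge1$. Without constraints, take $\Lambda=1$. Set

$$
\begin{gathered}
\theta=\frac1{1+\varepsilon},\qquad N=\big\lceil4c\max\{4/\varepsilon,\Lambda\}\big\rceil,\qquad m=\lceil N\log_2G\rceil,\\
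K_1=\big\lceil5184\,c^2G^2\Lambda/\varepsilon^3\big\rceil,\qquad K_2=\lceil86\,c^2G^2\rceil .
\end{gathered}\tag{12}
$$

**Definition 1.** A *certified trajectory* from $(k,x)$ is a trajectory $(v_0,\dots,v_{T-1},x_T)$ of (1), with $T\ge0$, that starts from $x$ at time $k$ and satisfies $v_i\in\mathbb V_{k+i}$ and $4c\|x_T\|^2\le\rho^2$. Its *merit* is

$$
\sum_{i=0}^{T-1}\|v_i\|^2+4c\|x_T\|^2 .
$$

The terminal ball need not be invariant, and no terminal controller is used.

**Algorithm 2.** At each time $k$, measure $x=x_k$ and perform these steps.

1. **Plan.** Set $z=\operatorname{Avg}(0,0,Z,\varepsilon,K_1)$, where $Z$ consists of the plans in $\theta\mathcal V$ with initial state $x$.
2. **Repair.** For $l=1,\dots,m$, replace $z$ by $z+\operatorname{Avg}(z,-F(z),Z^{(l)},3,K_2)$. Here $Z^{(l)}$ consists of the plans in $(1-\theta)2^{-l-1}\mathcal V$ with initial state zero.
3. **Simulate.** Apply the inputs of $z$ to the predictor, starting from $x$, to obtain a trajectory $\hat z$. Truncate it at an index $T\in\{1,\dots,N\}$ that minimizes $\|\hat x_T\|$.
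4. **Compare.** Store the result if it is certified and either $k=0$ or its merit is at most that of the stored trajectory.
5. **Apply** the first input of the stored trajectory and delete its first stage.

If $Z$ is empty, or the simulation leaves the constraints, the algorithm goes directly to Step 5.

### B. Stability and recursive feasibility

The first lemma shows that the LPV model can absorb any defect.

**Lemma 1.** *Under Condition 2, for every $p\in\mathbb P^N$ and every $b$ there is a plan $h$ with initial state zero, $E(p)h=b$ and $\|h\|\le2c\|b\|$.*

See Appendix A for the proof. Together with Theorem 1, it implies that each repair halves the defect.

**Lemma 2.** *Let Conditions 1 and 2 hold, and suppose that $W:=V_k((1+\varepsilon)x)\le\Lambda\rho^2$. Then Steps 1–3 produce a certified trajectory from $(k,x)$ with merit at most $W$.*

See Appendix B for the proof. We can now solve Problem 1.

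**Theorem 2.** *Let Conditions 1 and 2 hold, let the predictor be exact, and suppose that $V_0((1+\varepsilon)x_0)\le\Lambda\rho^2$. Then the closed loop of (1) and Algorithm 2 has the following properties.*

1. *The input is defined and $v_k\in\mathbb V_k$ for all $k\ge0$.*
2. *The total cost satisfies*
$$\sum_{k\ge0}\|v_k\|^2\le V_0((1+\varepsilon)x_0).$$
3. *For all $k\ge0$,*
$$\|v_k\|^2\le4c\Lambda\Big(1-\frac1{4c\Lambda}\Big)^k\|x_0\|^2 .$$
4. *Each sample uses at most $K_1+mK_2$ programs (7) and $O(N(K_1+mK_2))$ evaluations of the one-step predictor. These counts are polynomial in $c$, $G$, $\Lambda$ and $1/\varepsilon$, and do not otherwise depend on the dimensions.*

*Without constraints, these statements hold for every $x_0$ with $\Lambda=1$, and the cost is at most $(1+\varepsilon)^2V_0(x_0)$.*

*Proof.* Let $\mu_k$ be the merit of the stored trajectory after Step 4 at time $k$. By Lemma 2, a trajectory with $T\ge1$ is stored at time $0$, and $\mu_0\le V_0((1+\varepsilon)x_0)$.

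Suppose that $4c\|x_k\|^2\le\rho^2$ at some time $k$. By (5),

$$V_k((1+\varepsilon)x_k)\le4c\|x_k\|^2\le\Lambda\rho^2 .$$

Lemma 2 then provides a new certified trajectory with $T\ge1$ and merit at most $4c\|x_k\|^2$.

Now assume that a certified trajectory with $T\ge1$ is stored at time $k$. After Step 5, its tail is certified from $(k+1,x_{k+1})$ and has merit $\mu_k-\|v_k\|^2$. If this tail contains no input, its merit is $4c\|x_{k+1}\|^2\le\rho^2$. By the preceding paragraph, it is then replaced in Step 4. In either case, a certified trajectory with $T\ge1$ is stored at time $k+1$, and

$$
\mu_{k+1}\le\mu_k-\|v_k\|^2. \tag{13}
$$

Induction proves statement 1, and summing (13) proves statement 2.

If $4c\|x_k\|^2\le\rho^2$, we have shown that $\mu_k\le4c\|x_k\|^2$. Otherwise, $\mu_k\le\mu_0\le\Lambda\rho^2<4c\Lambda\|x_k\|^2$. Thus

$$\|v_k\|^2\le\mu_k\le4c\Lambda\|x_k\|^2$$

for all $k$. With (13), this gives $\mu_{k+1}\le(1-1/(4c\Lambda))\mu_k$ and hence statement 3. Statement 4 follows from (12).

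Without constraints, $V_0$ is finite and homogeneous of degree two, which gives the last assertion. ∎

The convex function $V_0$ is continuous on the interior of the set where it is finite. Hence $\varepsilon$ and $\Lambda$ can be chosen to cover any compact subset of that interior, with a cost bound uniformly as close to $V_0$ as desired.

**Remark 2.** In the unconstrained case, suppose a disturbance $d_k$ is added to (1), and the stored inputs are simulated again from the measured state before Step 4. For fixed inputs, the square root of the merit is Lipschitz in the initial state with constant at most $2\sqrt c\,G^N$. The proof above then gives

$$\sqrt{\mu_{k+1}}\le\sqrt{1-1/(4c)}\,\sqrt{\mu_k}+2\sqrt c\,G^N\|d_k\| .$$

So the closed loop is input-to-state stable.

### C. Tightness of the benchmark

**Proposition 1.** *Fix the model (2), the constraints and an initial state $x$. For each of the following classes of time-varying plants (1), the supremum of the optimal infinite-horizon cost equals $V_0(x)$:*

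*(a) the plants that satisfy Condition 1;*

*(b) the plants of the form (3) with continuous $\psi_k$.*

*Proof.* Both classes contain all linear plants $f_k(v)=M(p_k)v$. So both suprema are at least $V_0(x)$.

For the converse, let $W=V_0(x)<\infty$ and fix $N$. Let $Z$ be the compact convex set of plans in $\mathcal V$ with initial state $x$ and $\|z\|^2\le W$. Truncation in (4) gives (8) with $b=0$.

In case (a), apply Theorem 1 with $s=0$ and $\delta=1$, and let $K\to\infty$. Any limit point $z\in Z$ satisfies $F(z)=0$.

In case (b), consider the correspondence $z\mapsto\{z'\in Z:E(\psi(z))z'=0\}$, with $\psi$ applied at each stage. It has a closed graph and nonempty convex values. Kakutani's theorem gives a fixed point $z\in Z$, and again $F(z)=0$.

In both cases, a diagonal subsequence as $N\to\infty$ yields an admissible infinite trajectory of cost at most $W$. ∎

Fixed-point arguments as in (b) are classical in nonlinear controllability [20]. The linear plants in the proof also show that stabilizability with preview is necessary for a quadratic cost bound near the origin that is uniform over either class.

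## VI. Embeddings anchored at the origin

By Proposition 1, the embedding (3) guarantees that good inputs exist. We now show that it gives no efficient way to find them.

Call $y$ an *$\epsilon$-fixed point* of $g:[0,1]^d\to[0,1]^d$ if $\|g(y)-y\|_\infty\le\epsilon$. Lipschitz constants in this section refer to maximum norms. We use two known results.

- **(F1)** [21] There are absolute constants $\epsilon_0,\kappa_0>0$ with the following property. Every deterministic algorithm that finds an $\epsilon_0$-fixed point of every $\kappa_0$-Lipschitz map $g$ from function values needs $2^{\Omega(d)}$ evaluations in the worst case.
- **(F2)** [22] The following problem, Pure-Circuit, is PPAD-complete. Each of $d$ nodes is an output of exactly one gate, and values in $\{0,1,\bot\}$ must be assigned so that all gates are satisfied. A NOR gate must output $1$ if both its inputs are $0$, and $0$ if either is $1$. A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.

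PPAD is the complexity class for which computing a Nash equilibrium of a bimatrix game is complete.

**Theorem 3.** *There is an absolute constant $\kappa$ and, for each $d$, an unconstrained model (2) with $n_x=2d+1$, $n_u=d$ and a box $\mathbb P$, together with a unit initial state $x_0$, such that the following hold.*

1. *Along every scheduling sequence, every state can be steered to zero in three steps. Condition 2 holds with $c=O(d^3)$, and $G=O(\sqrt d)$.*
2. *Every plant $f(v)=M(\psi(x))v$ with a $\kappa$-Lipschitz map $\psi$ into $\mathbb P$ can be steered from $x_0$ to zero in three steps.*
3. *Consider a deterministic controller that measures the state, may evaluate $\psi$, and eventually achieves $\|x_k\|<1$ for all these plants. For some such plant, the number of evaluations plus the number of elapsed time steps is $2^{\Omega(d)}$.*
4. *If $\psi$ is given by an explicit formula, computing a finite rational input sequence that achieves $\|x_k\|<1$ is PPAD-hard.*

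See Appendix C for the proof.

For these same LPV models, Theorem 2 handles every plant satisfying Condition 1 with a number of evaluations polynomial in $d$. The two embeddings thus have the same worst-case optimal cost but exponentially different evaluation complexity.

The lower bound also applies to any deterministic method that finds a self-consistent scheduling sequence under a terminal equality constraint with horizon at least three. In particular, damping or restarting the iteration of [1, Algorithm 4] by a deterministic rule cannot make it efficient for all these plants.

## VII. Examples

### A. A plant for which iterative scheduling cycles

Let $x^+=x+\phi(u)$ with $\phi(u)=u+2\operatorname{sign}(u)\max\{|u|-1,0\}$. Take $x=-2$, horizon one and the terminal constraint $x_1=0$.

With $\psi(u)=\phi(u)/u$ and $\psi(0)=1$, iterative scheduling reads $u\leftarrow2/\psi(u)$. From $u=0$ it produces $2,1,2,1,\dots$, whereas the solution is $u=4/3$. Conditions 1 and 2 hold with $M(p)=[\,1\ \ p\,]$, $\mathbb P=[1,3]$ and $c=2$. So Theorem 2 applies globally.

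### B. A model with no causal controller

Let $x=(\xi,\zeta)$, with $\xi^+=2\sin\xi+\zeta$ and $\zeta^+=u$. The incremental model is

$$\xi^+=2p\,\xi+\zeta,\qquad \zeta^+=u,\qquad p\in[-1,1].$$

With preview, the inputs $u_0=-2p_1\xi_1$ and $u_1=0$ give $x_2=0$. So Condition 2 holds.

Without preview, $p_{k+1}\in\{-1,1\}$ can be chosen after $u_k$ so that

$$|\xi_{k+2}|=|2p_{k+1}\xi_{k+1}+u_k|\ge2|\xi_{k+1}| .$$

Hence no controller that uses only present and past scheduling values stabilizes this model. In particular, the terminal ingredients of [1, Condition 3] do not exist for it. Theorem 2 nevertheless applies to the nonlinear plant, with or without constraints.

### C. The unbalanced disc

The example of [1] has the form

$$\vartheta^+=\vartheta+T_{\rm s}\omega,\qquad \omega^+=a_1\omega+a_2\sin\vartheta+a_3u,\qquad T_{\rm s}a_3\neq0 .$$

Condition 1 holds with the slope of the sine as the scheduling variable. Thus $\mathbb P=[-1,1]$, compared with $[-0.22,1]$ in [1]. The matrix $[\,B\ \ A(p)B\,]$ is invertible and independent of $p$, so Condition 2 holds.

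Without constraints, Algorithm 2 therefore tracks every trajectory of the disc globally and exponentially. With constraints, it tracks every trajectory that keeps a fixed margin from them, from the initial errors specified in Theorem 2.

## VIII. Conclusions

Under an incremental embedding and stabilizability with preview, the worst-case cost and domain of perfect-preview LPV control can be approached on the nonlinear plant with polynomially many convex programs per sample. Under an embedding anchored at the origin, inputs with the same cost exist but can be intractable to find.

The results assume state measurements, an exact predictor, exactly solved convex programs and a known constant $c$. The iteration counts are conservative, and we make no claim about practical running times. Noisy data and output feedback remain open.

## Appendix

### A. Proof of Lemma 1

Fix $p\in\mathbb P^N$. Let $\|x\|_{P_i}^2$ be the minimum of $\sum_{t=i}^N\|v_t\|^2$ over the unconstrained trajectories of (2) with $x_i=x$. Extending $p$ to an infinite sequence and using Condition 2 gives $P_i\preceq cI$. Also $P_N=I$.

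Generate $h=(v_0,\dots,v_N)$ from $x_0=0$ by $x_{i+1}=M(p_i)v_i+b_i$. Choose each $u_i$ by the optimal feedback of the undisturbed problem, so that $u_N=0$. Then $E(p)h=b$. Bellman's equation gives

$$
\|M(p_i)v_i\|_{P_{i+1}}^2=\|x_i\|_{P_i}^2-\|v_i\|^2\le(c-1)\|v_i\|^2 .
$$

Consequently,

$$
\|x_{i+1}\|_{P_{i+1}}^2\le\|x_i\|_{P_i}^2-\|v_i\|^2+2\sqrt{c(c-1)}\,\|v_i\|\|b_i\|+c\|b_i\|^2 .
$$

Sum over $i<N$, use $\|x_N\|_{P_N}=\|v_N\|$, and apply the Cauchy–Schwarz inequality. This yields

$$
\|h\|^2\le2\sqrt{c(c-1)}\,\|h\|\|b\|+c\|b\|^2 .
$$

Hence $\|h\|\le(\sqrt{c(c-1)}+c)\|b\|\le2c\|b\|$. ∎

### B. Proof of Lemma 2

*Planning.* For each scheduling sequence, take an admissible trajectory from $(1+\varepsilon)x$ of cost at most $W$. Truncate it and multiply it by $\theta$. This verifies (8) for Step 1 with the bound $\theta^2W$.

Let $z^{(0)}$ be the output of Step 1 and put $r=\|F(z^{(0)})\|$. Theorem 1 and (12) give

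$$
z^{(0)}\in\theta\mathcal V,\qquad\|z^{(0)}\|^2\le\theta W,\qquad
r\le\frac{\varepsilon}{36c}\sqrt{\frac{\theta W}{\Lambda}} . \tag{14}
$$

Since $W\le\Lambda\rho^2$ and $1-\theta\ge\varepsilon/2$, it follows that

$$
8cr\le(1-\theta)\rho . \tag{15}
$$

*Repair.* Let $z^{(l)}$ be the plan after $l$ repairs. Its initial state is $x$. By convexity and the choice of the sets $Z^{(l)}$, the anchor $z^{(l-1)}$ and the set $z^{(l-1)}+Z^{(l)}$ lie in $\frac{1+\theta}2\mathcal V\subseteq\mathcal V$.

We show by induction that $\|F(z^{(l)})\|\le2^{-l}r$. Put $b=-F(z^{(l-1)})$. For every $p$, Lemma 1 gives a solution of $E(p)h=b$ with initial state zero and, by (15),

$$
\|h\|\le2c\|b\|\le2^{2-l}cr\le(1-\theta)2^{-l-1}\rho .
$$

This solution lies in $Z^{(l)}$. Theorem 1 therefore applies with $\delta=3$ and the bound $4c^2\|b\|^2$. It gives

$$
\|z^{(l)}-z^{(l-1)}\|\le4c\|b\|,\qquad
\|F(z^{(l)})\|^2\le\frac{64c^2G^2}{3K_2}\|b\|^2\le\frac14\|b\|^2 .
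$$

This completes the induction and shows that $\|z^{(m)}-z^{(0)}\|\le8cr$.

*Simulation.* Write $z=z^{(m)}$ and $e_i=\|\hat x_i-x_i\|$, so that $e_0=0$. As long as the simulated stages satisfy the constraints, Condition 1 gives

$$e_{i+1}\le Le_i+\|F_i(z)\|,$$

where $F_i$ is block $i$ of $F$. Since $\sum_{t<N}L^t\le G^N\le2^m$, we obtain $e_{i+1}\le r\le(1-\theta)\rho/2$. Because $z\in\frac{1+\theta}2\mathcal V$, the next simulated stage also satisfies the constraints. By induction, $\hat z\in\mathcal V$.

Young's convolution inequality, applied to the same recursion, gives $\|\hat z-z\|\le2^m\|F(z)\|\le r$. With (14),

$$
\|\hat z\|\le\sqrt{\theta W}+9cr\le(1+\varepsilon/4)\sqrt{\theta W}.
$$

*Truncation.* The chosen index satisfies $\|\hat x_T\|^2\le\|\hat z\|^2/N$. For $\varepsilon\le1$ we have $(1+\varepsilon/4)^3\le1+\varepsilon$. In particular $\|\hat z\|^2\le W$, so

$$4c\|\hat x_T\|^2\le4c\Lambda\rho^2/N\le\rho^2 .$$

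The truncated trajectory is therefore certified. Its merit is at most

$$
(1+4c/N)\|\hat z\|^2\le(1+\varepsilon/4)^3\theta W\le W. \qquad ∎
$$

### C. Proof of Theorem 3

*The model.* Fix an integer $a\ge\max\{10,1/\epsilon_0\}$. Let $x=(e,s,q)\in\mathbb R^d\times\mathbb R\times\mathbb R^d$ and $p=(\pi,\sigma)\in[0,1]^d\times[-1,1]^d$. Define

$$
e^+=a(\pi s-q),\qquad s^+=\sigma^\top e,\qquad q^+=u .
$$

For any initial state, the inputs $u_0=\pi_1s_1$, $u_1=\pi_2s_2$ and $u_2=0$ give $e_2=0$ and $x_3=0$. They are well defined because $s_1$ and $s_2$ do not depend on the inputs. All signals have norm $O(d^{3/2})\|x_0\|$, and $\|M(p)\|=O(\sqrt d)$. This proves statement 1.

Statement 2 follows from the Kakutani argument of Proposition 1, with $N=3$ and the constraint $x_3=0$ added to $Z$.

*The hard plants.* Let $x_0$ have $e_0=(1,0,\dots,0)$, $s_0=0$ and $q_0=0$. Given $g:[0,1]^d\to[0,1]^d$, define $\psi(x)=(\pi,\sigma)$ by

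$$
y=\operatorname{clip}\Big(\frac{q}{\max\{|s|,1\}}\Big),\qquad \pi=g(y),\qquad
\sigma^{(i)}=\operatorname{sign}(e^{(i)})\operatorname{clip}\Big(2-\frac1{|e^{(i)}|}\Big).
$$

Superscripts denote coordinates, and $\sigma^{(i)}=0$ when $e^{(i)}=0$. The map $x\mapsto y$ is $2$-Lipschitz and $e\mapsto\sigma$ is $4$-Lipschitz. Set $\kappa=2\max\{\kappa_0,6\}$. Then $\psi$ is $\kappa$-Lipschitz for all maps $g$ used below.

Suppose that $\|e_{2j}\|_\infty\ge1$. Each term of $\sigma^\top e$ is nonnegative, and it equals $|e^{(i)}|$ when $|e^{(i)}|\ge1$. So $s_{2j+1}\ge1$. Since $g$ takes values in the cube, clipping cannot increase the distance to $g(y)$. Therefore

$$
\|e_{2j+2}\|_\infty=a\,s_{2j+1}\Big\|g(y_{2j+1})-\frac{u_{2j}}{s_{2j+1}}\Big\|_\infty
\ge a\,\|g(y_{2j+1})-y_{2j+1}\|_\infty .
$$

By induction, $\|x_k\|<1$ is possible only if some $y_{2j+1}$ with $2j+2\le k$ is a $(1/a)$-fixed point of $g$.

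*Evaluations.* One evaluation of $g$ simulates one evaluation of $\psi$ or one step of the plant. A controller as in statement 3 therefore finds an $\epsilon_0$-fixed point with at most that total number of evaluations of $g$. Statement 3 follows from (F1).

*PPAD-hardness.* Given a Pure-Circuit instance, define $g$ gate by gate.

- For a NOR gate with inputs $i$ and $j$, the output coordinate is $\operatorname{clip}(2-3y^{(i)}-3y^{(j)})$.
- For a PURIFY gate with input $i$, the output coordinates are $\operatorname{clip}(4y^{(i)}-1)$ and $\operatorname{clip}(4y^{(i)}-2)$.

This map is $6$-Lipschitz. Given a $(1/10)$-fixed point, read a coordinate as $0$ if it is at most $1/10$, as $1$ if it is at least $9/10$, and as $\bot$ otherwise. Substitution verifies the NOR rules and the PURIFY rule for inputs in $\{0,1\}$. For an arbitrary PURIFY input, the first output of $g$ is $1$ if $y^{(i)}\ge1/2$, and the second is $0$ otherwise. So the assignment solves the instance.

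It remains to extract the fixed point from a successful rational input sequence in polynomial time. Compute $e_{2j}$ and $s_{2j+1}$ until the first $(1/a)$-fixed point appears. Up to then $s_{2j+1}\ge1$. In that region, the products $s\,g(y)$ and $\sigma^\top e$ are piecewise affine functions of the state with integer coefficients. Thus a common denominator of the inputs is a common denominator of all the computed states, and their bit lengths grow polynomially. Statement 4 follows from (F2). ∎
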